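# Optimal Estimation of the Null Distribution in Break Point Detection for Functional Covariance

Claude

*Autonomous unpublished manuscript*

**Abstract.** The CUSUM test for a break in functional covariance has a limiting null distribution that depends on all eigenvalues of a long-run covariance operator. Jiao, Frostig and Ombao (2020) estimate finitely many of them and obtain a rate that deteriorates when the eigenvalues decay slowly. We determine how far this rate can be improved. Consider $N$ stationary zero-mean curves that are $m$-approximable with eight moments. Suppose that the autocovariances of their tensor squares are $O(h^{-\beta})$ in Hilbert–Schmidt norm, for a known $\beta>3/2$. Then the minimax rate for estimating the limiting null distribution in Wasserstein distance is $N^{-(\beta-1)/(2\beta-1)}$. The upper bound needs no assumption on the eigenvalues, and the lower bound persists under any prescribed summable polynomial decay. The optimal estimator gives larger bandwidths to smaller eigenvalues. We also construct pairs of processes on which the kernel plug-in estimator is slower by a power of $N$, in the error criterion of Jiao et al., for every nonrandom bandwidth up to $\sqrt N$ and every nonrandom truncation.

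**Key words:** Change point analysis; Functional covariance; Long-run covariance; Minimax lower bound; Weakly dependent functional data.

## 1 Introduction

Brain signals are often cut into epochs and treated as zero-mean curves, so that a structural break appears in their covariance. Jiao, Frostig and Ombao (2020), hereafter JFO, test for such a break with a fully functional CUSUM statistic. Its null limit is
$$S=\sup_{0\le\theta\le1}\sum_{d\ge1}\rho_dB_d^2(\theta),$$
where the $B_d$ are independent Brownian bridges and the $\rho_d$ are the eigenvalues of a long-run covariance operator. Critical values are simulated from the $D$ leading eigenvalues of a kernel estimator.

JFO ask how the choice of $D$ affects this approximation. They assume that the lag-$h$ autocovariance has Hilbert–Schmidt norm of order $h^{-\beta}$ and that $\rho_d$ is of order $d^{-\gamma}$. With all tuning parameters optimized, their error bound is
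$$N^{-\eta(\gamma-1)/\gamma},\qquad \eta=\frac{\beta-1}{2\beta-1}.\tag{1.1}$$
The exponent tends to zero as $\gamma\downarrow1$, which is the regime they associate with broad-band signals. We ask whether this loss belongs to the problem, to the estimator, or to the analysis.

Several methods calibrate statistics of this kind. The truncated plug-in approach is used by Aue et al. (2018) and Kirch et al. (2026). Block bootstraps were developed by Sharipov et al. (2016) and, for covariance operators, by Sharipov and Wendler (2020). Bücher and Decker (2026) bound the size error of a block multiplier bootstrap for mean changes, with exponents that depend on the eigenvalue decay. Each of these methods applies one bandwidth or block length to all directions of a curve.

There is also a literature on estimating the operator itself, including Hörmann and Kokoszka (2010), Berkes et al. (2016) and Rice and Shang (2017). Lower bounds for scalar spectral densities go back to Samarov (1977) and Bentkus (1985). The closest functional result is that of Kartsioukas et al. (2023), who find the minimax rate for a spectral density operator in Hilbert–Schmidt norm, under trace-norm conditions on the covariances. This does not settle our question. The law of $S$ depends on the trace $\sum_d\rho_d$, and the Hilbert–Schmidt norm controls neither the trace nor its bias.

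Our contributions concern zero-mean curves under the null hypothesis, with the weak dependence condition of JFO and $\beta>3/2$. They are as follows.

- For known $\beta$, we construct an estimator of the law of $S$ with error $O(N^{-\eta})$, assuming nothing about eigenvalue decay (Theorem 1).
- No estimator of this law, or of one of its quantiles, has a faster worst-case rate. This holds even under the two-sided decay conditions of JFO (Theorem 2).
- Under the upper halves of those conditions, the plug-in estimator misses the rate $N^{-\eta}$ by a power of $N$ in the criterion of JFO. This holds for all nonrandom $D$ and all nonrandom bandwidths up to $\sqrt N$ (Theorem 3).

The two-point method behind Theorem 2 is classical. To our knowledge, Theorems 1 and 3 are new.

Section 2 contains preliminaries, Section 3 the main results and Section 4 the conclusion. Proofs are in the supplementary material that follows.

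## 2 Preliminaries

We observe $Y_1,\dots,Y_N$ from a stationary sequence of curves on $[0,1]$ whose mean is known to be zero. Put $X_i=Y_i\otimes Y_i$, that is, $X_i(t,s)=Y_i(t)Y_i(s)$, and let $Z_i=X_i-EX_i$. These are elements of $\mathcal H=L^2([0,1]^2)$. Define
$$\mathcal C_h=E(Z_0\otimes Z_h),\qquad \Sigma=\sum_{h\in\mathbb Z}\mathcal C_h,\qquad \tau=\operatorname{tr}\Sigma .$$
Let $\rho=(\rho_1,\rho_2,\dots)$ be the decreasing eigenvalues of $\Sigma$, padded with zeros if the rank is finite.

The Hilbert–Schmidt and trace norms are $\|\cdot\|_{\mathcal S}$ and $\|\cdot\|_{\rm tr}$. The Euclidean norm of a sequence is $|\cdot|$. For a random element we write $\|\xi\|_p=(E\|\xi\|^p)^{1/p}$, and for a random curve $\|Y\|_*=\{E(\int Y^4)^2\}^{1/8}$.

**Assumption 1.** $Y_i=f(\epsilon_i,\epsilon_{i-1},\dots)$ for i.i.d. innovations and a measurable $f$ with values in $L^8[0,1]$. Let $Y_{i,m}$ be obtained by replacing the $\epsilon_j$, $j\le i-m$, with independent copies. Then
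$$\|Y_0\|_*+\sum_{m\ge0}\|Y_0-Y_{0,m}\|_*\le K.$$

**Assumption 2.** $\|\mathcal C_h\|_{\mathcal S}\le Kh^{-\beta}$ for $h\ge1$.

We use three classes of laws, $\mathcal P_\beta\supset\mathcal P_{\beta,\gamma}\supset\mathcal P^*_{\beta,\gamma}$, where $\gamma>1$:

- $\mathcal P_\beta$ consists of the laws satisfying Assumptions 1 and 2.
- $\mathcal P_{\beta,\gamma}$ also requires $\rho_d\le Kd^{-\gamma}$.
- $\mathcal P^*_{\beta,\gamma}$ further requires $\|\mathcal C_h\|_{\mathcal S}\ge K^{-1}h^{-\beta}$ and $\rho_d\ge K^{-1}d^{-\gamma}$.

The last class is the setting of JFO, with the constants made explicit. They allow $\beta>1$, but the following lemma shows that this class is empty unless $\beta>3/2$.

**Lemma 1.** Under Assumption 1, $\sum_{h\ge m}\|\mathcal C_h\|_{\mathcal S}=o(m^{-1/2})$.

We therefore assume $\beta>3/2$ throughout. Positive constants $c,C$ may depend on $\beta,\gamma,K$, the level $\alpha$ and the weight function of Section 3.3. They do not depend on $N$ or on the law.

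For estimates $\hat\tau\in\mathbb R$ and $\hat\rho\in\ell^2$, put
$$\hat G(\theta)=\hat\tau\,\theta(1-\theta)+\sum_{d\ge1}\hat\rho_d\{B_d^2(\theta)-\theta(1-\theta)\},$$
with bridges independent of the data. The true values give $G=\sum_d\rho_dB_d^2$. The plug-in process of JFO is the case $\hat\rho_d=0$ for $d>D$ and $\hat\tau=\sum_{d\le D}\hat\rho_d$. A related shift by a multiple of $\theta(1-\theta)$ occurs in Boniece et al. (2023).

Let $F$ be the law of $S$ and $\hat F$ the conditional law of $\sup_\theta\hat G(\theta)$. Their $(1-\alpha)$-quantiles are $q_\alpha$ and $\hat q_\alpha$, and $d_W$ is the Wasserstein distance of order one. Our basic loss is
$$\mathcal L=|\hat\tau-\tau|+|\hat\rho-\rho| .$$

**Lemma 2.** Let $E_B$ denote expectation over the bridges. Then
$$E_B\int_0^1(\hat G-G)^2=\tfrac1{30}\{(\hat\tau-\tau)^2+2|\hat\rho-\rho|^2\},$$
and $\{E_B\sup_\theta|\hat G-G|^p\}^{1/p}\le Cp\,\mathcal L$ for $p\ge2$. In particular, $d_W(\hat F,F)\le C\mathcal L$.

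JFO measure the error by the $L^2[0,1]$ norm of $\hat G-G$. Up to constants, $\mathcal L$ is the root mean square of their criterion over the bridges.

## 3 Main results

### 3.1 Estimation procedure

Let $M$ be the largest power of two with $2M\le N$, and form two consecutive subsamples of length $M$. For a power of two $\ell$, cut a subsample into $n=M/(2\ell)$ blocks of length $2\ell$. For block $r$, put
$$V_{\ell,r}=(2\ell)^{-1/2}\Big(\sum_{\text{first half}}X_i-\sum_{\text{second half}}X_i\Big).$$
These contrasts do not involve $EX_i$. Define
$$A_\ell=\frac1n\sum_{r=1}^nV_{\ell,r}\otimes V_{\ell,r},\qquad \hat\Sigma_\ell=2A_{2\ell}-A_\ell\quad(\ell\le M/4).$$
The operator $A_\ell$ is a version of the variance estimator of Allan (1966). The extrapolation gives a flat-top lag window, as in Politis and Romano (1995). A superscript will indicate the subsample.

*Step 1.* Let $\ell_0$ be the largest power of two not exceeding $M^{1/(2\beta-1)}$. Compute the pilot $\tilde\Sigma=\hat\Sigma^{(1)}_{\ell_0}$. Let $\hat\rho$ list its positive eigenvalues in decreasing order, followed by zeros.

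*Step 2.* Put $\ell_k=2^k\ell_0$ for $0\le k\le k_*$, where $\ell_{k_*}=M/4$. Put $d_0=0$ and $d_k=\lceil2^{k(\beta-1/2)}\rceil$ for $k\ge1$. Order the nonzero eigenvalues of $\tilde\Sigma$ by decreasing absolute value, breaking ties measurably. Let $\Pi_k$ project onto the first $d_k$ eigenfunctions, or onto all of them if there are fewer. Set
$$Q_k=\Pi_{k+1}-\Pi_k\quad(k<k_*),\qquad Q_{k_*}=I-\Pi_{k_*}.$$

*Step 3.* Estimate the trace from the second subsample by
$$\hat\tau=\sum_{k=0}^{k_*}\operatorname{tr}\big(Q_k\hat\Sigma^{(2)}_{\ell_k}\big).$$

**Theorem 1.** For $\beta>3/2$ and $N\ge32$, this estimator satisfies
$$\sup_{P\in\mathcal P_\beta}(E\mathcal L^2)^{1/2}\le CN^{-\eta}.$$
Consequently, $\sup_{P\in\mathcal P_\beta}E\,d_W(\hat F,F)\le CN^{-\eta}$.

**Corollary 1.** For fixed $\alpha\in(0,1)$ and large $N$,
$$\sup_{P\in\mathcal P_\beta}E|\hat q_\alpha-q_\alpha|\le CN^{-\eta}\log N.$$

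**Remark 1.** Consider the eigenfunctions with indices between $d$ and $2d$. At bandwidth $\ell$, the bias of their contribution to the trace is at most of order $\sqrt d\,\ell^{1-\beta}$. The leading term of its standard deviation is at most of order $\sqrt{\ell/(Nd)}$, merely because $\tau<\infty$. Small eigenvalues thus need a larger bandwidth, and they can afford one. The errors of the groups are summable for $\beta>3/2$, which is the range allowed by Lemma 1. Politis (2011) used separate bandwidths for the entries of a matrix of fixed size, in order to adapt to their different correlation lengths. Here the bandwidths follow the estimated spectrum and grow to the order of $N$.

### 3.2 Lower bound for arbitrary estimators

**Theorem 2.** Let $\beta>3/2$, $\gamma>1$, $\alpha\in(0,1)$, and let $K$ exceed a constant depending on $\beta$ and $\gamma$. For large $N$,
$$\inf_{\hat q}\ \sup_{P\in\mathcal P^*_{\beta,\gamma}}P\big(|\hat q-q_\alpha|\ge cN^{-\eta}\big)\ge\frac14,$$
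where the infimum is over all estimators. The same bound holds for arbitrary estimators of $F$ under $d_W$, and for arbitrary estimators of $(\tau,\rho)$ under $\mathcal L$.

**Remark 2.** By Theorems 1 and 2, $N^{-\eta}$ is the minimax rate over each of the three classes, under both $d_W$ and $\mathcal L$. The factor $(\gamma-1)/\gamma$ in (1.1) can therefore be removed, and no further improvement of the exponent is possible. For a single critical value, the two bounds differ by a factor $\log N$.

### 3.3 Selection of the bandwidth and the number of eigenvalues

We now ask whether better tuning makes the plug-in estimator optimal. Let $W$ be an even function with $0\le W\le1$ and $W(0)=1$, continuous at zero and vanishing outside $[-1,1]$. The estimator of JFO is
$$\hat\Sigma^W=\frac1N\sum_{i,j=1}^NT_{ij}(X_i-\bar X_i^*)\otimes(X_j-\bar X_j^*),\qquad T_{ij}=\frac{N}{N-|i-j|}W\Big(\frac{i-j}{\ell}\Big).$$
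Here $\bar X_i^*$ is the mean of the segment containing $i$ when the sample is split at an estimated change point. Any estimate may be used, or no split at all. JFO require $\ell\le\sqrt N$.

The plug-in estimator keeps the $D$ largest positive eigenvalues of $\hat\Sigma^W$, or all of them if there are fewer. It takes $\hat\tau$ to be their sum. Put
$$\chi=(2\beta-2)(\gamma-1),\qquad b=\max\Big\{\frac{\chi+1}{2\gamma},\ \frac{\chi}{2\gamma-1}\Big\}.$$

**Theorem 3.** Let $\beta>3/2$, $\gamma>1$, and let $K$ exceed a constant depending on $\beta$ and $\gamma$. For large $N$ there are two laws $P_0,P_1\in\mathcal P_{\beta,\gamma}$, both with $\rho_1=2$, with the following property. For every nonrandom $\ell\in[1,\sqrt N]$ and $D\in\{1,2,\dots,\infty\}$, the plug-in estimator satisfies
$$\max_{z\in\{0,1\}}P_z\big(\mathcal L\ge cN^{-b/(2b+1)}\big)\ge c .$$

Since $1/2<b<\beta-1$, the exponent $b/(2b+1)$ is strictly smaller than $\eta$. For every fixed $\beta$ it tends to $1/4$ as $\gamma\downarrow1$, although $\eta$ is close to $1/2$ for large $\beta$. Table 1 gives some values.

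**Table 1.** Exponents of $N^{-1}$.

| $(\beta,\gamma)$ | Bound (1.1) | Ceiling for the plug-in | Minimax |
|---|---|---|---|
| $(2,2)$ | 0.167 | 0.300 | 0.333 |
| $(3,2)$ | 0.200 | 0.364 | 0.400 |
| $(4,1.1)$ | 0.039 | 0.296 | 0.429 |

**Remark 3.** The examples have one large eigenvalue and many small ones. Under $P_1$, each direction in a large group receives a weak correlation spread over many lags. These correlations are small in Hilbert–Schmidt norm, but they add up in the trace. A short bandwidth misses them, and a long one makes the leading eigenvalue too noisy. The proof also applies when $\hat\tau$ is the full trace of $\hat\Sigma^W$, so restoring the discarded eigenvalues does not help.

## 4 Conclusion and Future Work

For zero-mean curves under Assumptions 1 and 2, slow eigenvalue decay does not worsen the minimax rate for the limiting null distribution. It does worsen the worst-case error of the plug-in estimator with a single nonrandom bandwidth.

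Several questions remain open. Our estimator uses $\beta$, and we have not studied adaptation to it. Theorem 3 is proved over $\mathcal P_{\beta,\gamma}$ and not over $\mathcal P^*_{\beta,\gamma}$, and we have not shown that the plug-in estimator attains its exponent. Finally, our results concern the limit law. The finite-sample size of the test also involves the distance between the CUSUM statistic and that law.

## Supplementary material: proofs

We use three standard facts.

**(F1)** If $\xi$ is a Hilbert-valued polynomial of degree at most two in independent normal variables and random signs, then $\|\xi\|_p\le(p-1)\|\xi\|_2$ for $p\ge2$. See O'Donnell (2014) for the real case. The Hilbert case follows by Minkowski's inequality.

**(F2)** The Euclidean distance between the decreasing eigenvalue sequences of two nonnegative operators is at most their Hilbert–Schmidt distance (Bhatia and Elsner, 1994).

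**(F3)** Let $\Gamma$ be a centered Gaussian element of a separable Banach space. The function $y\mapsto P(\|\Gamma\|\le y)$ is positive and log-concave on $(0,\infty)$. Also, $P(\|\Gamma+g\|\le y)\le P(\|\Gamma\|\le y)$ for every nonrandom $g$ (Anderson's inequality). See Bogachev (1998).

We also use the following coupling. Fix a time $j$. For $i>j$, obtain $Z_i'$ from $Z_i$ by replacing all innovations up to time $j$ with one independent copy. The sequence $(Z_i')_{i>j}$ has the law of $(Z_i)_{i>j}$ and is independent of the innovations up to time $j$. Since $\|y\otimes y-y'\otimes y'\|\le\|y-y'\|(\|y\|+\|y'\|)$, Assumption 1 gives
$$\|Z_0\|_4\le C,\qquad \sum_{i>j}\|Z_i-Z_i'\|_4\le C.\tag{A.1}$$

### A.1 Proofs of Lemmas 1 and 2

*Proof of Lemma 1.* Let $\mathcal F_j$ be generated by the innovations up to time $j$, and put $u_m=\|E(Z_m\mid\mathcal F_0)\|_2$. This sequence is nonincreasing, and it is summable by (A.1). Hence $u_m=o(1/m)$.

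Put $\vartheta_j=\|E(Z_j\mid\mathcal F_0)-E(Z_j\mid\mathcal F_{-1})\|_2$. Orthogonality of martingale differences gives
$$\sum_{j\ge m}\vartheta_j^2=u_m^2,\qquad \|\mathcal C_h\|_{\mathcal S}\le\sum_{j\ge0}\vartheta_j\vartheta_{j+h}.$$
By Cauchy–Schwarz on dyadic blocks, $\sum_{j\ge m}\vartheta_j\le\sum_{k\ge0}(2^km)^{1/2}u_{2^km}=o(m^{-1/2})$. Summing over $h\ge m$ proves the claim. ∎

*Proof of Lemma 2.* The identity follows from $\operatorname{Var}B_d^2(\theta)=2\theta^2(1-\theta)^2$.

For $\theta\le1/2$, write $B_d(\theta)=(1-\theta)\mathcal B_d(u)$, where $u=\theta/(1-\theta)\le1$ and the $\mathcal B_d$ are independent Brownian motions. Then
$$\sum_d(\hat\rho_d-\rho_d)\{B_d^2(\theta)-\theta(1-\theta)\}=(1-\theta)^2\sum_d(\hat\rho_d-\rho_d)\{\mathcal B_d^2(u)-u\}.$$
The last sum is a martingale in $u$. By Doob's inequality and (F1), its supremum has $L^p$ norm at most $Cp|\hat\rho-\rho|$. The same bound for partial sums gives uniform convergence of the series. The interval $[1/2,1]$ is symmetric. ∎

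### A.2 Proof of Theorem 1

Both lemmas below use doubling of block lengths, a device going back to Ibragimov (1975). For a power of two $\ell$, put
$$U_\ell=\ell^{-1/2}\sum_{i\le\ell}Z_i,\qquad \Lambda_\ell=E(U_\ell\otimes U_\ell),\qquad V_\ell=V^{(1)}_{\ell,1}.$$
In both lemmas, $Q$ is any nonrandom orthogonal projection and $\sigma_Q=\|Q\Sigma Q\|_{\mathcal S}$.

**Lemma 3.** Uniformly over $\mathcal P_\beta$:

(a) $\|U_\ell\|_4+\|V_\ell\|_4\le C$.

(b) $\Sigma\ge0$, $\tau\le C$ and $\|\Lambda_\ell-\Sigma\|_{\rm tr}\le C\ell^{-1/2}$.

(c) $\operatorname{sd}(\|QV_\ell\|^2)\le C\sigma_Q+C\ell^{-1/2}\log(2\ell)$.

*Proof.* Coupling at time $\ell$ gives independent copies $U,U'$ of $U_\ell$ such that
$$U_{2\ell}=\frac{U+U'}{\sqrt2}+R,\qquad V_\ell=\frac{U-U'}{\sqrt2}-R,\qquad \|R\|_4\le C\ell^{-1/2}.\tag{A.2}$$

(a) We have $\|U_{2\ell}\|_2\le\|U_\ell\|_2+C\ell^{-1/2}$, so the second moments are bounded. Independence and centering give
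$$E\|U\pm U'\|^4\le2E\|U\|^4+6(E\|U\|^2)^2.$$
Hence $\|U_{2\ell}\|_4\le2^{-1/4}\|U_\ell\|_4+C$, which bounds $\|U_\ell\|_4$. The bound for $V_\ell$ follows from (A.2).

(b) The covariance of $(U+U')/\sqrt2$ is $\Lambda_\ell$. By (A.2) and (a), $\|\Lambda_{2\ell}-\Lambda_\ell\|_{\rm tr}\le C\ell^{-1/2}$. Thus $\Lambda_\ell$ converges in trace norm at this rate, to a nonnegative limit of bounded trace. The limit is $\Sigma$, because $\Lambda_\ell=\sum_h(1-|h|/\ell)_+\mathcal C_h$.

(c) Let $w_\ell=\operatorname{sd}(\|QU_\ell\|^2)$. The variables $\|QU\|^2$, $\|QU'\|^2$ and $\langle QU,QU'\rangle$ are uncorrelated. Therefore
$$\operatorname{Var}\big(\tfrac12\|Q(U\pm U')\|^2\big)=\tfrac12w_\ell^2+\|Q\Lambda_\ell Q\|_{\mathcal S}^2 .$$
Adding or subtracting $R$ changes the squared norm by $O(\ell^{-1/2})$ in $L^2$. Using (b), both $w_{2\ell}$ and $\operatorname{sd}(\|QV_\ell\|^2)$ are at most
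$$2^{-1/2}w_\ell+\sigma_Q+C\ell^{-1/2}.$$
Iteration from $w_1\le C$ proves (c). ∎

**Lemma 4.** For powers of two $\ell\le M/4$, uniformly over $\mathcal P_\beta$:

(a) $\|E\hat\Sigma_\ell-\Sigma\|_{\mathcal S}\le C\ell^{1-\beta}$ and $\|E\hat\Sigma_\ell-\Sigma\|_{\rm tr}\le C\ell^{-1/2}$.

(b) $E\|\hat\Sigma_\ell-E\hat\Sigma_\ell\|_{\mathcal S}^2\le C\ell/M$.

(c) $\operatorname{sd}\{\operatorname{tr}(Q\hat\Sigma_\ell)\}\le C(\ell/M)^{1/2}\sigma_Q+CM^{-1/2}\log M$.

*Proof.* The parallelogram identity gives $EA_\ell=2\Lambda_\ell-\Lambda_{2\ell}$. Hence
$$E\hat\Sigma_\ell=5\Lambda_{2\ell}-2\Lambda_{4\ell}-2\Lambda_\ell .$$
The coefficient of $\mathcal C_h$ in this expression is bounded, and it equals one for $|h|\le\ell$. Assumption 2 and Lemma 3(b) give (a).

Next consider any number of consecutive contrasts $V_r$ following a time $j$, and their versions $V_r'$ coupled at time $j$. By (A.1), $\sum_r\|V_r-V_r'\|_4\le C\ell^{-1/2}$. Lemma 3(a) then yields
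$$\Big(E\Big\|\sum_r(V_r\otimes V_r-V_r'\otimes V_r')\Big\|_{\rm tr}^2\Big)^{1/2}\le C\ell^{-1/2}.\tag{A.3}$$

Let $\varphi$ be either the identity map into the Hilbert–Schmidt operators or the map $A\mapsto\operatorname{tr}(QA)$. In both cases $\|\varphi(A)\|\le\|A\|_{\rm tr}$. Let $v_n$ be the $L^2$ norm of the centered variable $\varphi(n^{-1}\sum_{r\le n}V_r\otimes V_r)$. Coupling after the $n$th block gives
$$v_{2n}\le2^{-1/2}v_n+Cn^{-1}\ell^{-1/2}.$$
Thus $\sqrt n\,v_n\le v_1+C\ell^{-1/2}$ for powers of two $n$. For the first map, $v_1\le C$ by Lemma 3(a). For the second, $v_1$ is bounded by Lemma 3(c). Applying this to $A_\ell$ and $A_{2\ell}$ proves (b) and (c). ∎

*Proof of Theorem 1.* Put $\Delta=\|\tilde\Sigma-\Sigma\|_{\mathcal S}$. Both $\ell_0^{1-\beta}$ and $(\ell_0/M)^{1/2}$ are of order $N^{-\eta}$, so Lemma 4 gives $\|\Delta\|_2\le CN^{-\eta}$. Taking the positive part of an operator is the metric projection onto the nonnegative cone. Hence (F2) gives $|\hat\rho-\rho|\le\Delta$.

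It remains to treat $\hat\tau$. The operator $\Pi_k\tilde\Sigma$ is a best Hilbert–Schmidt approximation of $\tilde\Sigma$ of rank at most $d_k$. Also, $\sum_{d>d_k}\rho_d^2\le\tau^2/(d_k+1)$. Since $Q_k\le I-\Pi_k$,
$$\sigma_{Q_k}\le\Delta+\|(I-\Pi_k)\tilde\Sigma\|_{\mathcal S}\le2\Delta+C2^{-k(\beta-1/2)/2}.\tag{A.4}$$

Replace the second subsample by its version coupled at time $M$. By (A.3), this changes $\hat\tau$ in $L^2$ by at most $C\sum_k\ell_k^{1/2}/M\le CM^{-1/2}$. After the replacement, the second subsample is independent of the projections. We may therefore apply Lemma 4 conditionally on the first subsample.

The $Q_k$ sum to $I$, and $Q_k$ has rank at most $d_{k+1}$ for $k<k_*$. Use the Hilbert–Schmidt bound of Lemma 4(a) for these $k$, and the trace-norm bound for $k_*$. The conditional bias is at most
$$C\sum_{k<k_*}d_{k+1}^{1/2}\ell_k^{1-\beta}+CM^{-1/2}\le CN^{-\eta}\sum_{k\ge0}2^{-k(\beta-3/2)/2}+CM^{-1/2}.$$
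By Lemma 4(c) and (A.4), the conditional standard deviation is at most
$$C\Delta\sum_{k\le k_*}(\ell_k/M)^{1/2}+CN^{-\eta}\sum_{k\ge0}2^{-k(\beta-3/2)/2}+CM^{-1/2}\log^2M.$$
The first sum is bounded because $\ell_{k_*}=M/4$. The series converge because $\beta>3/2$. Finally $\eta<1/2$, so $\|\hat\tau-\tau\|_2\le CN^{-\eta}$. Lemma 2 gives the statement about $d_W$. ∎

### A.3 Proof of Corollary 1

We can write $S=\sup_\theta\|\Gamma(\theta)\|^2$, where $\Gamma$ is an $\mathcal H$-valued Brownian bridge with covariance $\Sigma$. Suppose that $\tau>0$. By (F3), $\log F(x)$ is a nondecreasing concave function of $\sqrt x$, and hence it is concave in $x$. Since $F(0)=0$, the distribution function is continuous.

Let $x_1=4ES/\alpha\le C$. By Markov's inequality, $F(x_1)\ge1-\alpha/4$. For $(1-\alpha)/2\le u<u'\le1-\alpha/2$, concavity gives
$$\frac{\log u'-\log u}{F^{-1}(u')-F^{-1}(u)}\ge\frac1{x_1}\log\frac{1-\alpha/4}{1-\alpha/2}.$$
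Thus $F^{-1}$ is Lipschitz on this interval, uniformly over $\mathcal P_\beta$. This is trivially true if $\tau=0$.

Lemma 2 with $p=\log N$ shows that $|\sup\hat G-S|\le C\mathcal L\log N$, except with conditional probability $1/N$. Therefore $|\hat q_\alpha-q_\alpha|\le C\mathcal L\log N+C/N$, and Theorem 1 applies. ∎

### A.4 Proof of Theorem 2

*The processes.* Let $\phi_1,\phi_2,\dots$ be the trigonometric basis, so that $|\phi_j(t)|\le\sqrt2$, and put $\Phi_j=\phi_j\otimes\phi_j$. Take three independent i.i.d. sequences: random signs $s_i$, standard normal variables $g_i$, and indices $J_i$ with $P(J_i=j)=p_j\propto j^{-\gamma}$.

For $u\in[1/64,1/32]$ and an integer $L\ge1$, consider the two sequences
$$a_j=uj^{-\beta},\qquad a_j'=a_j+\tfrac1{32}L^{-\beta}\mathbb 1\{L<j\le2L\}\qquad(j\ge1).$$
Each has sum at most $1/8$, and each is of exact order $j^{-\beta}$, uniformly in $u$ and $L$. Choose $a_0,a_0'>0$ so that both sequences have Euclidean norm one. Define
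$$\xi_i=\sum_{j\ge0}a_jg_{i-j},\qquad Y_i=s_ie^{\xi_i/2}\phi_{J_i},$$
and likewise with $a'$. Primes will refer to the second process.

For $m\ge1$,
$$\|Y_0-Y_{0,m}\|_*\le C\Big(\sum_{j\ge m}a_j^2\Big)^{1/2}\le Cm^{1/2-\beta}.$$
This is summable, so Assumption 1 holds. The autocorrelations $r_h=\sum_ja_ja_{j+|h|}$ are of exact order $|h|^{-\beta}$.

Put $\pi=\sum_jp_j\Phi_j$ and $H=\sum_jp_j\Phi_j\otimes\Phi_j$. Since $X_i=e^{\xi_i}\Phi_{J_i}$,
$$\mathcal C_h=e(e^{r_h}-1)\,\pi\otimes\pi\quad(h\ne0),\qquad \Sigma=e^2H+(\kappa-e)\,\pi\otimes\pi,$$
where $\kappa=e\sum_{h\ne0}(e^{r_h}-1)\in[0,C]$. By Cauchy–Schwarz, $\pi\otimes\pi\le H$, and so $(e^2-e)H\le\Sigma\le CH$. The same arguments apply to $a'$. Hence all these laws belong to $\mathcal P^*_{\beta,\gamma}$ when $K$ is large enough.

*Separation of the targets.* We have $0\le a_0-a_0'\le CL^{1-2\beta}$. For $h\ge1$,
$$r_h'-r_h\ge a_0'(a_h'-a_h)-(a_0-a_0')a_h.$$
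Use $e^{r_h'}-e^{r_h}\ge e^{r_h}(r_h'-r_h)$ and $1\le e^{r_h}\le e$. For large $L$ this gives, uniformly in $u$,
$$\kappa'-\kappa\ge cL^{1-\beta}-CL^{1-2\beta}\ge c_1L^{1-\beta}=:\delta .$$
In particular, $\tau'-\tau\ge c\delta$.

Let $\Psi(\kappa)$ be either $q_\alpha$ or $ES$, viewed as a function of $\kappa\ge0$. We claim that $\Psi$ is strictly increasing. Increasing $\kappa$ by $t>0$ adds an independent process $\sqrt t\,B(\theta)\pi$ to $\Gamma$. Condition on $B$ and fix $x>0$. By (F3), the conditional probability that $S\le x$ is at most the original value $F(x)>0$. It tends to zero as $\sup|B|\to\infty$, and $\sup|B|$ is unbounded. Hence $F(x)$ decreases strictly for every $x>0$. Since $F$ is continuous, the claim follows.

For the unperturbed process, $\kappa$ is continuous and strictly increasing in $u$. Its range is therefore a fixed nondegenerate interval, across which $\Psi$ increases by a fixed positive amount. Cover this interval by at most $C/\delta$ consecutive intervals of length $\delta$, with left endpoints in the range. On one of them $\Psi$ increases by at least $c\delta$. Choose $u$ so that $\kappa$ is its left endpoint. Then
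$$\Psi(\kappa')-\Psi(\kappa)\ge c\delta.$$
This separates the two values of $q_\alpha$. Taking $\Psi=ES$ separates the two laws in $d_W$, which dominates the difference of the means.

*Closeness of the observations.* Both Gaussian filters have squared modulus in $[1/2,2]$. The covariance matrices of $(\xi_1,\dots,\xi_N)$ and $(\xi_1',\dots,\xi_N')$ therefore have eigenvalues in this interval. Their Kullback–Leibler divergence is at most a constant times the squared Frobenius distance of these matrices. By Young's inequality, it is at most
$$CN\sum_h(r_h'-r_h)^2\le CN|a'-a|^2\le CNL^{1-2\beta}.$$
The divergence between the laws of the curves is no larger.

Take $L=\lceil C_1N^{1/(2\beta-1)}\rceil$, with $C_1$ so large that the divergence is at most $1/2$. By Pinsker's inequality, the total variation distance is at most $1/2$. Under one of the two laws, any estimator thus errs by at least half the separation with probability at least $1/4$. Since $\delta\asymp N^{-\eta}$, the theorem follows. ∎

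### A.5 Proof of Theorem 3

*Parameters.* Put $\ell_*=N^{1/(2b+1)}$ and $L=\lceil C_1\ell_*\rceil$, where $C_1$ is chosen below. Let
$$d=\begin{cases}\lceil L^{(2\beta-3)/\gamma}\rceil,&\chi\le2\gamma-1,\\ \lceil L^{(2\beta-2)/(2\gamma-1)}\rceil,&\chi>2\gamma-1,\end{cases}$$
and set
$$\lambda=d^{-\gamma},\qquad \mu=d\lambda,\qquad a=\min\{1,(\mu L)^{-1/2}\}.$$
In the first case, $b=(\chi+1)/(2\gamma)$ and $a\asymp(\mu L)^{-1/2}$. In the second, $b=\chi/(2\gamma-1)$ and $a=1$. In both cases, substitution gives
$$\mu\to0,\qquad a^2\mu L\le1,\qquad a\lambda\sqrt d\le L^{1-\beta},\qquad a\mu\asymp L^{-b}.\tag{A.5}$$
Note that $\ell_*^{-b}=(\ell_*/N)^{1/2}=N^{-b/(2b+1)}$.

*The processes.* Let the $\zeta_i$ be i.i.d. centered Gaussian elements of $\operatorname{span}(\phi_3,\dots,\phi_{d+2})$ with covariance $\lambda I$. Let $s_i$ and $\omega_i$ be further independent random signs. For $z\in\{0,1\}$, let $P_z$ be the law of
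$$Y_i^z=s_i(\phi_1+\omega_i\phi_2+\zeta_i^z),\qquad \zeta_i^z=\zeta_i+\frac{za}{L}\sum_{j=1}^L\zeta_{i-j}.$$
The autocovariance of $\zeta^z$ is $\lambda r_hI$, where
$$1\le r_0\le2,\qquad 0\le r_h\le\frac{2a}L\,\mathbb 1\{|h|\le L\}\quad(h\neq0),\qquad \sum_hr_h=(1+za)^2.$$

Write $x\odot y=x\otimes y+y\otimes x$ and $\psi=\phi_1\odot\phi_2/\sqrt2$. Then $Z_i^z=\sqrt2\,\omega_i\psi+R_i^z$, where
$$R_i^z=\phi_1\odot\zeta_i^z+\omega_i\,\phi_2\odot\zeta_i^z+\{\zeta_i^z\otimes\zeta_i^z-E(\zeta_i^z\otimes\zeta_i^z)\}.$$
The four summands of $Z_i^z$ are uncorrelated at all lags. They lie in orthogonal subspaces of dimensions $1$, $d$, $d$ and $d(d+1)/2$. On these subspaces $\mathcal C_h$ acts as multiplication by
$$2\cdot\mathbb 1\{h=0\},\qquad 2\lambda r_h,\qquad 2\lambda r_0\mathbb 1\{h=0\},\qquad 2\lambda^2r_h^2 .$$

We check that $P_z\in\mathcal P_{\beta,\gamma}$.

- For $1\le m\le L$, we have $\|Y_0-Y_{0,m}\|_*\le Ca(\mu/L)^{1/2}$, and the difference vanishes for $m>L$. By (A.5), Assumption 1 holds.
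- For $1\le h\le L$, we have $\|\mathcal C_h\|_{\mathcal S}\le Ca\lambda\sqrt d/L\le Ch^{-\beta}$. For $h>L$, $\mathcal C_h=0$.
- For large $N$, $\rho_1=2$. The other nonzero eigenvalues consist of $2d$ values at most $8d^{-\gamma}$ and at most $d^2$ values at most $Cd^{-2\gamma}$. Hence $\rho_k\le Ck^{-\gamma}$.

These constants do not depend on $C_1$. The formula for $\mathcal C_h$ also gives
$$\tau^1-\tau^0\ge2\mu\{(1+a)^2-1\}\ge4a\mu.\tag{A.6}$$

For $u\in\mathbb R^N$, write $R^z(u)=\sum_iu_iR_i^z$, and define $Z^z(u)$ similarly. The sums $\sum_hr_h$ and $\sum_hr_h^2$ are bounded, so
$$E\{\|R^z(u)\|^2\mid\omega\}\le C\mu|u|^2,\qquad E\|R_i^1-R_i^0\|^2\le Ca^2\mu/L.\tag{A.7}$$
In the first bound, $u$ may depend on $\omega=(\omega_i)$. The second bound follows from $\|\zeta_i^1-\zeta_i^0\|_4\le Ca(\mu/L)^{1/2}$.

*Removing the centering.* We drop the index $z$ in this step. Each row of $T$ has at most $3\ell$ nonzero entries, all bounded by two. Thus $T$ has operator norm at most $6\ell$. Put
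$$\Sigma^\circ=\frac1N\sum_{i,j}T_{ij}Z_i\otimes Z_j.$$
Centering replaces $T$ by $(I-\Pi)T(I-\Pi)$, where $\Pi$ projects onto at most two orthonormal vectors. These vectors belong to a nonrandom set $\mathcal U$ of at most $2N$ normalized indicators of initial and final segments.

Hence $N(\hat\Sigma^W-\Sigma^\circ)$ is a sum of at most eight terms. Up to sign and transposition, each has the form $Z(u)\otimes Z(Tu)$ or $(u^\top Tu')Z(u)\otimes Z(u')$ with $u,u'\in\mathcal U$. By (F1) and (A.7), $\|Z(u)\|_{16}\le C|u|$ for nonrandom $u$. Each maximum over $\mathcal U$ therefore costs a factor $CN^{1/16}$. For $\ell\le\sqrt N$ we obtain
$$E\|\hat\Sigma^W-\Sigma^\circ\|_{\rm tr}\le C\ell N^{-7/8}\le CN^{-1/8}(\ell/N)^{1/2}.\tag{A.8}$$

*Long bandwidths: $\ell\ge\ell_*$.* Under either law,
$$\langle\psi,\Sigma^\circ\psi\rangle=2+\xi,\qquad \xi=\frac2N\sum_{i\ne j}T_{ij}\omega_i\omega_j .$$
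The variable $\xi$ is centered. Its variance is at least $c\ell/N$, because $T_{ij}\ge1/2$ for $|i-j|\le c\ell$.

By (F1), $E\xi^4\le81(E\xi^2)^2$. Hölder's inequality gives $E\xi_+=E|\xi|/2\ge\|\xi\|_2/18$. The Paley–Zygmund inequality for $\xi_+$ then yields $P\{\xi\ge c(\ell/N)^{1/2}\}\ge c$.

Now $\hat\rho_1\ge\langle\psi,\hat\Sigma^W\psi\rangle$ and $\rho_1=2$. In view of (A.8), with probability bounded away from zero,
$$\mathcal L\ge\hat\rho_1-2\ge c(\ell/N)^{1/2}\ge cN^{-b/(2b+1)}.$$

*Short bandwidths: $\ell<\ell_*$.* Construct both processes from the same $\zeta$, $s$ and $\omega$. We have
$$\Sigma^{\circ,z}=(2+\xi)\,\psi\otimes\psi+\frac{\sqrt2}N\,\psi\odot R^z(T\omega)+\frac1N\sum_{i,j}T_{ij}R_i^z\otimes R_j^z.$$
The first term does not depend on $z$. Since $E|T\omega|^2\le CN\ell$, (A.7) shows that the second has expected trace norm at most $C(\mu\ell/N)^{1/2}$.

Let $T_j$ be the $j$th column of $T$, so that $|T_j|^2\le C\ell$. The difference between the third terms for $z=1$ and $z=0$ is
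$$\frac1N\sum_j\big\{R^1(T_j)\otimes(R_j^1-R_j^0)+(R_j^1-R_j^0)\otimes R^0(T_j)\big\}.$$
By (A.7) and Cauchy–Schwarz, its expected trace norm is at most $C_2a\mu(\ell/L)^{1/2}$, where $C_2$ does not depend on $C_1$.

Choose $C_1=4C_2^2$. Then $a\mu\asymp(\ell_*/N)^{1/2}$ by (A.5). Using (A.8) and $\mu\to0$, we get for large $N$
$$E\|\hat\Sigma^{W,1}-\hat\Sigma^{W,0}\|_{\rm tr}\le\tfrac12a\mu+o(a\mu)\le a\mu .$$

The plug-in value $\hat\tau$ is the supremum of $\operatorname{tr}(Q\hat\Sigma^W)$ over orthogonal projections of rank at most $D$. It is therefore 1-Lipschitz in trace norm, as is the full trace. By Markov's inequality, $|\hat\tau^1-\hat\tau^0|\le2a\mu$ with probability at least $1/2$. On this event, (A.6) gives
$$|\hat\tau^1-\tau^1|+|\hat\tau^0-\tau^0|\ge2a\mu .$$
Under one of the two laws, $\mathcal L\ge a\mu\ge cN^{-b/(2b+1)}$ thus holds with probability at least $1/4$. ∎
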